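\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{claim}[theo]{Claim}

\newcommand{\bA}{\bm{A}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\dqk}{d_{qk}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\SA}{SA}

\title{Rank collapse from one inequality:\\
a short proof of the doubly exponential bound for pure attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Cordonnier and Loukas gave a bound under which the tokens of a pure
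self-attention network merge doubly exponentially fast with depth. We derive
this bound from one elementary inequality for the softmax, summed once along
rows and once along columns. The argument treats all heads together, halves the
numerical constant, and shows that the input-dependent factor $\gamma$ of the
original never needs to exceed $1$. We also show by example that the printed
statement requires two corrections: $\gamma$ must be computed from the centered
attention scores, and heads with very differently shaped value matrices cost an
extra factor. Our theorem includes both.
\end{abstract}

\section{Introduction}

A self-attention network (SAN) is a stack of attention layers with no skip
connections or multi-layer perceptrons (MLPs). The main theorem of Dong,
Cordonnier and Loukas \cite[Theorem 2.3]{DCL} concerns the residual
$\res(\bX^L)$, which measures how far the output of a SAN with $L$ layers and
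$H$ heads is from having identical rows. It asserts that
\begin{equation}\label{eq:dcl}
\|\res(\bX^L)\|_{1,\infty}\le
\left(\frac{4\gamma\beta H}{\sqrt{\dqk}}\right)^{\frac{3^L-1}{2}}
\|\res(\bX)\|_{1,\infty}^{3^L}.
\end{equation}
Here $\beta$ bounds the weights of each head and $\gamma$ depends on the
attention scores. The full statement, in their appendix, also assumes that the
centered scores vary by at most $1.256$ within each row.

The original proof encloses each attention matrix between two diagonal
rescalings of a rank-one matrix. It carries these entrywise bounds through the
layer, introduces $\gamma$ to exchange a sum with a maximum, and then adapts the
argument to several heads. We instead bound each attention entry by an
\emph{average} of score differences, with weights that are the same in every
row. Row sums and column sums can then be read off directly, and the rest is
submultiplicativity.

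Taken literally, \eqref{eq:dcl} is false, so we must say exactly what we prove.
First, we compute $\gamma$ from the centered scores. This is what the original
proof uses, although its statement names the raw scores. Second, we obtain
$2\kappa$ in place of $4$, where $\kappa$ measures the imbalance between the
heads of a layer. We have $\kappa\le1$ for a single head, and also for any
number of heads when $\beta$ bounds the weights in the way the original
multi-head proof requires. Section~\ref{sec:corr} shows that neither change can
be avoided.

This paper makes three contributions.
(1) We give a short, self-contained proof of the rank collapse bound for every
depth and number of heads.
(2) We show that $\gamma=1$ is always allowed, which yields a convergence
criterion involving only the weights and the input.
(3) We give counterexamples to the printed statement, and show that the
worst-case cost of imbalance in one layer is of order $d^{1/4}$ in embedding
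dimension $d$.

\paragraph{Notation.}
For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and
$\|\cdot\|_\infty$ is the largest absolute row sum. Both are submultiplicative
norms, and $\|\bX^\T\|_1=\|\bX\|_\infty$. Their geometric mean
$\|\bX\|_{1,\infty}=\sqrt{\|\bX\|_1\|\bX\|_\infty}$ is submultiplicative but not
subadditive. The all-ones vector is $\one$, and the softmax of a matrix is taken
row by row.

\section{One inequality gives doubly exponential collapse}\label{sec:main}

In \S\ref{sec:center} we isolate the part of a layer's output that differs
between tokens. The softmax inequality is proved in \S\ref{sec:head}, and the
theorem in \S\ref{sec:net}.

\subsection{The centering argument}\label{sec:center}

A layer maps a matrix $\bX$, whose $n$ rows are the tokens, to
\[
\SA(\bX)=\sum_{h=1}^H\bP_h\bX\bW_h+\one\bm b^\T,\qquad \bP_h=\softmax(\bA_h),
\]
where $\bW_h$ combines the value and output weights of head $h$, and the raw
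scores are
\[
\bA_h=\dqk^{-1/2}\,(\bX\bW_{Q,h}+\one\bm b_{Q,h}^\T)
(\bX\bW_{K,h}+\one\bm b_{K,h}^\T)^\T .
\]
A SAN computes $\bX^l=\SA^l(\bX^{l-1})$ from $\bX^0=\bX$, each layer having its
own weights. The residual is $\res(\bX)=\bX-\one\bm x^\T$, where $\bm x$ is any
minimizer of $\|\bX-\one\bm x^\T\|_{1,\infty}$. Centering at the mean token is
covered by Remark~2.

Put $\bR=\res(\bX)$ and $\bW_{QK,h}=\bW_{Q,h}\bW_{K,h}^\T$, and define the
\emph{centered scores}
\[
\bE_h=\dqk^{-1/2}\,\bR\bW_{QK,h}\bR^\T .
\]
Following \cite{DCL}, substitute $\bX=\bR+\one\bm x^\T$ in $\bA_h$. Every term
other than $\bE_h$ begins with $\one$ or ends with $\one^\T$, and the softmax
ignores terms of the second kind. Hence $\bP_h=\softmax(\bE_h+\one\bm r_h^\T)$
for some vector $\bm r_h$.

Let $\bm q_h=\softmax(\bm r_h)$ and $\bDelta_h=\bP_h-\one\bm q_h^\T$. Since
$\bDelta_h\one=\bm 0$, we have $\bP_h\bX=\one\bm q_h^\T\bX+\bDelta_h\bR$.
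Therefore, for some vector $\bm y$,
\begin{equation}\label{eq:id}
\SA(\bX)=\one\bm y^\T+\bY,\qquad\text{where}\quad
\bY=\sum_{h=1}^H\bDelta_h\bR\bW_h .
\end{equation}

\subsection{A single head is nearly rank one}\label{sec:head}

Fix a head and drop its index. Let $\delta$ and $\mu$ be the $\ell_\infty$ and
$\ell_1$ diameters of the set of columns of $\bE$:
\[
\delta=\max_{j,k}\max_i|E_{ij}-E_{ik}|,\qquad
\mu=\max_{j,k}\sum_i|E_{ij}-E_{ik}| .
\]
By the triangle inequality and submultiplicativity,
\begin{equation}\label{eq:mu}
\delta\le\mu\le2\|\bE\|_1\le
\frac{2\|\bW_{QK}\|_1}{\sqrt{\dqk}}\,\|\bR\|_{1,\infty}^2 .
\end{equation}

\begin{lemma}\label{lem:head}
If $\delta\le1.256$, then $\|\bDelta\|_\infty\le2\delta$ and
$\|\bDelta\|_1\le\mu/2$.
\end{lemma}

\begin{proof}
By convexity and $e^{1.256}<3.512$, we have $e^t\le1+2|t|$ for $|t|\le1.256$.
Fix $i,j$ and put $s=\sum_kq_k|E_{ij}-E_{ik}|\le\delta$. The definition of the
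softmax gives
\[
\frac{q_j}{P_{ij}}=\sum_kq_k\,e^{E_{ik}-E_{ij}} .
\]
The right side is at most $1+2s$. By Jensen's inequality it is at least
$e^{-s}\ge1/(1+2s)$. Taking reciprocals gives $1-2s\le P_{ij}/q_j\le1+2s$, that
is,
\begin{equation}\label{eq:key}
|\Delta_{ij}|\le2\sum_kq_jq_k\,|E_{ij}-E_{ik}| .
\end{equation}
Summing over $j$ gives at most $2\delta$. Summing over $i$ gives at most
$2q_j(1-q_j)\mu\le\mu/2$, because the term $k=j$ vanishes.
\end{proof}

The weights $q_jq_k$ do not depend on $i$, so the sum over $i$ passes inside the
average. In \cite{DCL} each row is first bounded by its own worst pair $(j,k)$,
and this is what makes a factor $\gamma$ necessary there.

\subsection{Convergence for any depth and number of heads}\label{sec:net}

As in \cite{DCL}, let $\beta>0$ satisfy
$\|\bW_{QK,h}^l\|_1\|\bW_h^l\|_{1,\infty}\le\beta$ for all heads $h$ and layers
$l$. Define the \emph{imbalance}
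\[
\kappa=\max_l\frac{\sqrt{S_1^lS_\infty^l}}{\beta H},\qquad\text{where}\quad
S_p^l=\sum_{h=1}^H\|\bW_{QK,h}^l\|_1\|\bW_h^l\|_p .
\]

\begin{theo}\label{thm:main}
Let $\gamma\ge0$, and suppose that $\delta\le1.256$ and $\delta\le\gamma^2\mu$
for every head in every layer of a depth-$L$ SAN. Then
\[
\|\res(\bX^L)\|_{1,\infty}\le
\left(\frac{2\kappa\,\gamma\beta H}{\sqrt{\dqk}}\right)^{\frac{3^L-1}{2}}
\|\res(\bX)\|_{1,\infty}^{3^L}.
\]
\end{theo}

\begin{proof}
Consider one layer. By \eqref{eq:id},
$\|\bY\|_p\le\sum_h\|\bDelta_h\|_p\|\bR\|_p\|\bW_h\|_p$ for $p\in\{1,\infty\}$.
Lemma~\ref{lem:head} gives $\|\bDelta_h\|_1\le\mu_h/2$ and
$\|\bDelta_h\|_\infty\le2\gamma^2\mu_h$, so by \eqref{eq:mu}
\[
\|\bY\|_1\le\frac{S_1}{\sqrt{\dqk}}\,\|\bR\|_{1,\infty}^2\|\bR\|_1,\qquad
\|\bY\|_\infty\le\frac{4\gamma^2S_\infty}{\sqrt{\dqk}}\,
\|\bR\|_{1,\infty}^2\|\bR\|_\infty .
\]
Take the geometric mean and put $c=2\kappa\gamma\beta H/\sqrt{\dqk}$. By
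minimality of the residual,
\begin{equation}\label{eq:step}
\|\res(\SA(\bX))\|_{1,\infty}\le\|\bY\|_{1,\infty}\le
c\,\|\res(\bX)\|_{1,\infty}^3 .
\end{equation}
Iterating over $L$ layers raises $c$ to the power
$1+3+\dots+3^{L-1}=(3^L-1)/2$.
\end{proof}

It remains to compare $\gamma$ and $\kappa$ with the constants in
\eqref{eq:dcl}.

\paragraph{The factor $\gamma$.}
The hypothesis $\delta\le1.256$ is that of \cite[Lemma A.1]{DCL}. The condition
on $\gamma$ used in the proof of that lemma is
\begin{equation}\label{eq:gamma}
\Big(\delta\sum_i\max_{j,k}|E_{ij}-E_{ik}|\Big)^{1/2}\le\gamma\mu .
\end{equation}
The sum is at least $\mu$, so \eqref{eq:gamma} implies our hypothesis
$\delta\le\gamma^2\mu$ (if $\mu=0$, then $\delta=0$). Our hypothesis also always
holds with $\gamma=1$, by \eqref{eq:mu}. In contrast, \eqref{eq:gamma} forces
$\gamma\ge\sqrt n/2$ when $n\ge2$ and $\bE$ is a nonzero multiple of the
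identity.

\paragraph{The factor $\kappa$.}
Theorem~\ref{thm:main} gives \eqref{eq:dcl} whenever $\kappa\le2$. This includes
the following cases.
\begin{itemize}
\item If $H=1$, then $\kappa\le1$. This gives \cite[Theorem 2.2]{DCL} with $2$
in place of $4$.
\item The multi-head proof in \cite[Lemma A.2]{DCL} maximizes over heads
separately in the two norms. The bound on the weights that it needs is
therefore, in each layer,
\[
\Big(\max_h\|\bW_{QK,h}\|_1\|\bW_h\|_1\Big)
\Big(\max_h\|\bW_{QK,h}\|_1\|\bW_h\|_\infty\Big)\le\beta^2 .
\]
This gives $\kappa\le1$ for every $H$, so again $4$ improves to $2$.
\item With $\beta$ exactly as printed, $\kappa\le2$ as long as the ratios
$\|\bW_h\|_1/\|\bW_h\|_\infty$ in each layer lie within a factor $193$ of one
another (Appendix~\ref{app:shape}).
\end{itemize}

\noindent\textbf{Remark 1. A criterion on the weights and the input.}
Put $\varepsilon=\|\res(\bX)\|_{1,\infty}$ and
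$c=2\kappa\beta H/\sqrt{\dqk}$. Suppose that $c\varepsilon^2<1$ and that
$\|\bW_{QK,h}^l\|_1\varepsilon^2\le0.628\sqrt{\dqk}$ for all $h,l$. If the input
of a layer has residual at most $\varepsilon$, then $\delta\le1.256$ by
\eqref{eq:mu}. Its output then has residual at most $\varepsilon$, by
\eqref{eq:step} with $\gamma=1$. The hypotheses thus hold in every layer, and
$\|\res(\bX^L)\|_{1,\infty}\le\varepsilon\,(c\varepsilon^2)^{(3^L-1)/2}$.

\medskip
\noindent\textbf{Remark 2. Centering at the mean.}
The norm that defines the center $\bm x$ is left unspecified in \cite{DCL}, and
later papers take $\bm x$ to be the mean token \cite{MT,LFG}. Our bound on $\bY$
holds for any center. With mean centering, the output residual is
$(\bm I-\one\one^\T/n)\bY$, and the first factor has both norms at most $2$.
Theorem~\ref{thm:main} then holds with $4\kappa$ in place of $2\kappa$, which
gives \eqref{eq:dcl} when $\kappa\le1$.

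\medskip
\noindent\textbf{Remark 3. Adding MLPs.}
Suppose each layer is followed by a map $f$ that acts identically on every token
and is $\lambda$-Lipschitz for $\|\cdot\|_{1,\infty}$. The matrix
$f(\one\bm y^\T)$ has identical rows, so
$\|\res(f(\SA(\bX)))\|_{1,\infty}\le\lambda\|\bY\|_{1,\infty}$. The theorem
follows with $c$ replaced by $\lambda c$, as in \cite[Corollary 3.2]{DCL}.

\section{Two corrections that cannot be avoided}\label{sec:corr}

Could a different proof give \eqref{eq:dcl} exactly as printed? Two one-layer
examples show that it could not. If two rows of a matrix $\bZ$ differ by the
vector $\bm w$, then every $\bm y$ satisfies
$\|\bZ-\one\bm y^\T\|_1\ge\|\bm w\|_\infty$ and
$\|\bZ-\one\bm y^\T\|_\infty\ge\|\bm w\|_1/2$. Hence, for any choice of center,
\begin{equation}\label{eq:lower}
\|\res(\bZ)\|_{1,\infty}^2\ge\tfrac12\|\bm w\|_1\|\bm w\|_\infty .
\end{equation}

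In both examples the first two tokens are $\pm\frac12\bm e_1$, where $\bm e_1$
is the first basis vector, and any other tokens are zero. Then
$\|\bX-\one\bm x^\T\|_1\ge1$ and
$\|\bX-\one\bm x^\T\|_\infty\ge\frac12+\|\bm x\|_1$, with equality in both at
$\bm x=\bm0$. The origin is thus the unique minimizer as well as the mean, so
$\res(\bX)=\bX$ and $\|\res(\bX)\|_{1,\infty}=2^{-1/2}$.

\subsection{Imbalanced heads cost a factor}

\begin{claim}\label{cl:heads}
For $H=2$, no finite $\gamma$ that depends only on the attention scores, raw or
centered, makes \eqref{eq:dcl} valid in all embedding dimensions $d$, even when
$\delta\le1.256$.
\end{claim}

\begin{proof}
Take $n=2$, $\bm u=(1,-1)^\T$ and $\bX=\frac12\bm u\bm e_1^\T$. Let $\dqk=1$,
set all biases to zero, and choose
\[
\bW_{Q,h}=\bW_{K,h}=\bm e_1,\qquad \bW_1=\bm e_1\bm e_1^\T,\qquad
\bW_2=d^{-1/2}\bm e_1\one^\T .
\]
Both value matrices have composite norm $1$, so we may take $\beta=1$. Both
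heads have $\bA_h=\bE_h=\frac14\bm u\bm u^\T$. Thus $\delta=\frac12$, and the
right side of \eqref{eq:dcl} does not depend on $d$. On the other hand,
$\bP_h\bm u=\tanh(\frac14)\bm u$, so
\[
\SA(\bX)=\tfrac12\tanh(\tfrac14)\,\bm u\,(\bm e_1+d^{-1/2}\one)^\T .
\]
By \eqref{eq:lower}, the residual of this matrix is at least
$2^{-1/2}\tanh(\frac14)\,d^{1/4}$, which is unbounded in $d$.
\end{proof}

In this example $\kappa=\frac12(d^{1/4}+d^{-1/4})$, so the linear dependence on
$\kappa$ in \eqref{eq:step} is optimal up to an absolute constant. The growth in
$d$ is also the worst possible, as we prove in Appendix~\ref{app:dim}.

\begin{claim}\label{cl:dim}
If every layer has output dimension at most $d$, then Theorem~\ref{thm:main}
also holds with $4d^{1/4}$ in place of $2\kappa$.
\end{claim}

\subsection{The scores must be centered}

The statement of \cite[Lemma A.1]{DCL} imposes \eqref{eq:gamma} on $\bA$ rather
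than $\bE$, and its proof treats the two matrices as having the same differences
within rows. These differences in fact disagree by $r_j-r_k$. Since $\gamma=1$
is always allowed, the discrepancy is harmless when the resulting $\gamma$ is at
least $1$. Otherwise it can matter.

\begin{claim}
If $\gamma$ is only required to satisfy \eqref{eq:gamma} with $\bA$ in place of
$\bE$ throughout, then \eqref{eq:dcl} can fail for $H=1$, even when the centered
scores satisfy $\delta\le1.256$.
\end{claim}

\begin{proof}
Let $n\ge3$, $d=\dqk=1$ and $\bX=(\frac12,-\frac12,0,\dots,0)^\T$. Set all
weights to $1$, the query bias to $b=2\ln n$, and the other biases to zero. Then
$\beta=1$, $\delta=\frac12$ and $A_{ij}=(X_i+b)X_j$. The condition on $\bA$
reads $\sqrt{(b+\frac12)\,nb}\le\gamma\,nb$. It allows $\gamma=\sqrt{2/n}$, for
which the right side of \eqref{eq:dcl} equals $2/\sqrt n$.

The first two output tokens are
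\[
\frac12\cdot
\frac{ne^{\pm1/4}-n^{-1}e^{\mp1/4}}{ne^{\pm1/4}+n^{-1}e^{\mp1/4}+n-2}.
\]
Their difference tends to $\frac12\tanh(\frac18)>0$ as $n\to\infty$. By
\eqref{eq:lower}, the left side of \eqref{eq:dcl} stays bounded away from zero.
\end{proof}

\section{Related works}

The theorem and its cubic mechanism are due to Dong et al.\ \cite{DCL}. From
their proof we keep the centering of the scores, the reference distribution
$\bm q$, the estimate $e^t\le1+2t$ on $[0,1.256]$, the bound on $\|\bE\|_1$, and
the final recursion. Inequality \eqref{eq:key} and identity \eqref{eq:id}
replace the steps in between. They also avoid a step in which an entrywise
inequality for $\bP$ is multiplied by $\bR$, whose entries can have either sign.

Masumura and Taki \cite{MT} rework that proof for the mean-centered residual,
noting errors and gaps in it, and extend it to attention with a hidden state.
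They state the bound with base $8HC/\sqrt{\dqk}$ for a constant $C$. Alman and
Song \cite{AS} adapt the diagonal rescaling argument, with a factor
$e^\theta-1$ for scores of oscillation $\theta$, to study layer collapse.
Lapenna et al.\ \cite{LFG} treat Sinkhorn attention through a first-order
expansion at small scores. They work in the spectral norm, pointing out that it
obeys the triangle inequality while the composite norm does not.
Claim~\ref{cl:heads} shows that this defect affects the truth of \eqref{eq:dcl}
as well as its proof.

The row-sum half of Lemma~\ref{lem:head} is a weak form of the known comparison
between total variation and Hilbert's projective metric; see Cohen and Fausti
\cite{CF} for the sharp version. Inequality \eqref{eq:key} is a
finite-difference analogue of the standard formula
$\operatorname{diag}(\bm q)-\bm q\bm q^\T$ for the Jacobian of the softmax. The
shortening comes from using it for the column sums too.

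\section{Conclusion}

Doubly exponential rank collapse follows from comparing every attention row with
one reference distribution and summing the error in two directions. This
argument makes $\gamma$ optional and identifies the imbalance factor missing
from the multi-head bound. Two questions remain. What is the worst-case cost of
imbalance over many layers, as opposed to one? How large is $\kappa$ in trained
networks?

\begin{thebibliography}{DCL21}

\bibitem[AS25]{AS}
J.~Alman and Z.~Song.
Only large weights (and not skip connections) can prevent the perils of rank
collapse. arXiv:2505.16284, 2025.

\bibitem[CF23]{CF}
S.~N. Cohen and E.~Fausti.
Hyperbolic contractivity and the Hilbert metric on probability measures.
arXiv:2309.02413, 2023.

\bibitem[DCL21]{DCL}
Y.~Dong, J.-B. Cordonnier and A.~Loukas.
Attention is not all you need: pure attention loses rank doubly exponentially
with depth. ICML 2021; arXiv:2103.03404. Statements and numbering refer to the
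arXiv version containing $\gamma$.

\bibitem[LFG26]{LFG}
M.~Lapenna, R.~Fioresi and B.~Gharesifard.
Sinkhorn doubly stochastic attention rank decay analysis.
TMLR, 2026; arXiv:2604.07925.

\bibitem[MT25]{MT}
T.~Masumura and M.~Taki.
On the role of hidden states of modern Hopfield network in Transformer.
arXiv:2511.20698, 2025.

\end{thebibliography}

\appendix

\section{Deferred proofs}

The two estimates below bound the cost of imbalance. Neither is used in the
proof of Theorem~\ref{thm:main}.

\subsection{Heads of comparable shape}\label{app:shape}

Fix a layer and discard the heads with $\bW_h=\bm0$. Put
$t_h=(\|\bW_h\|_1/\|\bW_h\|_\infty)^{1/2}$, so that $S_1\le\beta\sum_ht_h$ and
$S_\infty\le\beta\sum_ht_h^{-1}$. If the numbers $t_h^2$ lie within a factor
$\rho$ of one another, there is a $\tau>0$ with
$\rho^{-1/4}\le t_h/\tau\le\rho^{1/4}$ for all $h$. By the inequality of
arithmetic and geometric means,
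\[
\sqrt{S_1S_\infty}\le\frac12\Big(\frac{S_1}{\tau}+\tau S_\infty\Big)
\le\frac\beta2\sum_h\Big(\frac{t_h}{\tau}+\frac{\tau}{t_h}\Big)
\le\beta H\,\frac{\rho^{1/4}+\rho^{-1/4}}{2}.
\]
The last fraction is at most $2$ when $\rho\le(2+\sqrt3)^4=193.99\ldots$ \qed

\subsection{Heads of arbitrary shape}\label{app:dim}

\begin{proof}[Proof of Claim~\ref{cl:dim}]
Fix a head and let $\bV=\bR\bW_h$. Every entry of $\bV$ is at most
$\|\bV\|_{1,\infty}$ in absolute value. Moreover $\|\bV\|_\infty\le d\|\bV\|_1$,
so $\|\bV\|_\infty\le\sqrt d\,\|\bV\|_{1,\infty}$. Summing \eqref{eq:key} over
both indices gives $\sum_{i,j}|\Delta_{ij}|\le2\mu$. Together with
Lemma~\ref{lem:head}, this yields
\[
\|\bDelta\bV\|_1\le2\mu\|\bV\|_{1,\infty},\qquad
\|\bDelta\bV\|_\infty\le\gamma^2\sqrt d\cdot2\mu\|\bV\|_{1,\infty}.
\]
By \eqref{eq:mu}, the quantity $2\mu\|\bV\|_{1,\infty}$ is at most
$T=4\beta\|\bR\|_{1,\infty}^3/\sqrt{\dqk}$, which is the same for all heads.
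Hence $\|\bY\|_1\le HT$ and $\|\bY\|_\infty\le\gamma^2\sqrt d\,HT$. Their
geometric mean gives \eqref{eq:step} with
$c=4d^{1/4}\gamma\beta H/\sqrt{\dqk}$, and iteration over the layers completes
the proof.
\end{proof}

\end{document}
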